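# Sharp Moment Orders for Symmetry Detection in Multi-Reference Alignment at a Prescribed Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharon and Xu showed that deciding whether a signal of length $d$ has a reflection symmetry can require invariant moments of order $d$. Their hard signals, however, lie within relative distance $O(1/d)$ of symmetric ones. We determine how far the order can be reduced when the asymmetry is larger. For large $d$ and $1/d\le\varepsilon\le1/2$, separating symmetric unit signals from those at distance at least $\varepsilon$ from symmetry takes moments of order
$$\Theta\Big(\frac{\log d}{\varepsilon\log(1/\varepsilon)}\Big).$$
The upper bound holds for approximate orbit recovery under every finite group, with the group order in place of $d$. For fixed $\varepsilon$ and unit noise variance, the minimax sample size is $d^{\Theta(\log\log d)}$. The same moment order governs rotational symmetries of functions on the sphere, for $\varepsilon\le1/6$ and with the bandlimit $L$ in place of $d$. If only central slices are observed, as in cryo-EM, the problem is much harder: at any fixed noise level, we construct a symmetric function and a function far from symmetry that cannot be distinguished with fewer than $e^{\Omega(L)}$ images.

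## 1. Introduction

A test for symmetry is useful to the extent that it rejects signals that are visibly asymmetric. In cryo-electron microscopy (cryo-EM), imposing a symmetry that almost holds causes a small error, while imposing one that fails badly destroys the reconstruction. We study the cost of detecting such a failure in *multi-reference alignment* (MRA), where the data are noisy copies of a signal under unknown group actions. At high noise, the sample size is governed by the order of the invariant moments needed for the task [2, 3, 15]. Three moments typically suffice for generic signals; see [15] for cyclic MRA and [21] for recent results on dihedral MRA.

Sharon and Xu [19] developed this approach for symmetry detection. They showed that two moments detect cyclic symmetry. For reflections, they proved that the worst-case order on $\mathsf C_m$-invariant signals of length $d\ge3m$ is exactly $d/m$. Their lower bound uses a single sinusoid, which becomes symmetric after a shift by a fraction of a pixel. The worst-case examples of Bandeira, Niles-Weed and Rigollet [3] for orbit recovery are similar: they use two adjacent frequencies, and the two orbits approach each other as the bandlimit grows. Neither example rules out that a few moments detect every substantial asymmetry.

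We show that a few moments do not, and we find the right number. The answer is expressed through
$$\Phi(n,\varepsilon)\triangleq\frac{\log n}{\varepsilon\log(1/\varepsilon)},\qquad \frac1n\le\varepsilon\le\frac12,$$
which equals $n$ at $\varepsilon=1/n$ and is of order $\log n$ for fixed $\varepsilon$.

The closest results outside MRA concern mixtures without group structure. On an interval, $O(1/\varepsilon)$ moments determine a distribution to Wasserstein distance $\varepsilon$ [11]. Regev and Vijayaraghavan [16] used a pigeonhole argument on moments to show that mixtures of $n$ Gaussians with separation $o(\sqrt{\log n})$ need superpolynomially many samples. In our lower bound, each mixture must be a single orbit, one of them must be symmetric, and the moments agree exactly. The noise scale $\sigma^2\asymp1/\log d$ that appears below also appears in the phase transition of [17] for random signals.

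Our **main contributions**, for unit signals and large $d$ or $L$, are as follows.

- *A universal upper bound.* For a group of order at most $n$, moments of order at most $10\Phi(n,\varepsilon)$ determine every orbit to within $\varepsilon$, in every representation.
- *A matching lower bound.* Detecting reflection symmetry at distance $\varepsilon$ needs order $\Omega(\Phi(d,\varepsilon))$. Up to a constant, this binary question needs as many moments as the hardest orbit recovery problem for any group of the same size.
- *Sample complexity.* For fixed $\varepsilon$, polynomially many observations suffice if and only if $\sigma^2=O(1/\log d)$.
- *Limits in three dimensions.* Without projection, the order is $\Theta(\Phi(L,\varepsilon))$ for $1/L\le\varepsilon\le1/6$. With projection, exponentially many images can be necessary.

| Setting | Distance | Worst-case requirement | Source |
|---|---|---|---|
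| Dihedral MRA | arbitrarily small | order $d$ | [19] |
| Dihedral MRA | $1/d\le\varepsilon\le1/2$ | order $\Theta(\Phi(d,\varepsilon))$ | Theorem 5 |
| Dihedral MRA, $\sigma=1$ | fixed $\varepsilon\le1/2$ | $d^{\Theta(\log\log d)}$ observations | Theorem 7 |
| Sphere | $1/L\le\varepsilon\le1/6$ | order $\Theta(\Phi(L,\varepsilon))$ | Theorem 8 |
| Central slices, $\sigma=1$ | $\varepsilon=1/20$ | $e^{\Omega(L)}$ images | Theorem 9 |

*Table 1: The cost of symmetry detection as a function of the distance from symmetry.*

**Organization.** Section 2 defines the problem. Section 3 gives the upper bound, Section 4 treats dihedral MRA, and Section 5 treats three dimensions. All proofs are in the appendices.

**Notations.** Norms are Euclidean unless marked otherwise, and logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences. "Large" means larger than an absolute constant.

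## 2. Problem formulation

### 2.1 Multi-reference alignment and invariant moments

A compact group $G$ acts orthogonally on $\mathbb R^D$. We observe
$$Y_j=g_jx+\sigma\xi_j,\qquad j=1,\dots,N,\tag{1}$$
where $\|x\|=1$, the level $\sigma>0$ is known, the $\xi_j$ are standard Gaussian vectors, and the $g_j$ have an unknown distribution $\rho$. All these variables are independent. The invariant moments are
$$M_r(x)\triangleq\mathbb E_g\,(gx)^{\otimes r},\qquad M_{\le R}\triangleq(M_1,\dots,M_R),$$
where $\mathbb E_g$ is the Haar average.

In dihedral MRA, $D=d$ and $G=\mathsf D_d$. This group consists of the shifts $(\tau_ux)[t]=x[t-u]$, which form $\mathsf C_d$, and the reflections $(s_ux)[t]=x[u-t]$, for $u\in\mathbb Z_d$.

### 2.2 Symmetry detection at a prescribed distance

**Definition 1 (Asymmetry).** Fix a $G$-invariant set of symmetric signals, and let $\operatorname{asym}(x)$ be the distance from $x$ to this set. Let $\mathcal X_0$ be the set of symmetric unit vectors, and let $\mathcal X_\varepsilon$ be the set of unit vectors with $\operatorname{asym}(x)\ge\varepsilon$.

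In dihedral MRA, a signal is symmetric if some reflection fixes it. Thus
$$\operatorname{asym}(x)=\tfrac12\min_u\|x-s_ux\|.$$

**Definition 2 (Moment order and sample complexity).** The *moment order* is the least $R$ such that $M_{\le R}(x)\ne M_{\le R}(y)$ for all $x\in\mathcal X_\varepsilon$ and $y\in\mathcal X_0$. The *sample complexity* is the least $N$ for which some test between $\mathcal X_0$ and $\mathcal X_\varepsilon$ errs with probability at most $1/3$, for every signal in these sets and every $\rho$. In dihedral MRA we denote them by $R(d,\varepsilon)$ and $N(d,\varepsilon,\sigma)$.

## 3. An invariant-moment bound for approximate orbit recovery

The upper bound follows from a statement that involves no group. For a probability measure $\mu$ on a sphere, let $H_\mu(j)$ be the dimension of the space of polynomials of degree at most $j$ in $L^2(\mu)$.

**Proposition 1 (Equal moments force close supports).** *Let $h\ge1$ and $k\ge0$ be integers. Let $\mu,\nu$ be probability measures on the unit sphere of $\mathbb R^D$ with the same moments through order $2h+1$. If $H_\mu(h)\le\binom{h+k}{k}$, then*
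$$\operatorname{dist}(\operatorname{supp}\mu,\operatorname{supp}\nu)\le\frac{k+2}{h}.$$

The proof, in Appendix A.1, combines two known tools. One is the commutator form of the Christoffel–Darboux formula; see [20] for one variable. The other is Macaulay's theorem on Hilbert functions [12], in the form that Eliahou and Mazumdar [8, 9] applied to sumsets. For other uses of Hilbert functions in moment problems, see [7, 14].

**Theorem 2 (Approximate orbit recovery).** *Let a finite group $G$ of order at most $n$ act orthogonally on $\mathbb R^D$, and let $1/n\le\varepsilon\le1/2$. If unit vectors $x,y$ satisfy $M_r(x)=M_r(y)$ for all $r\le10\Phi(n,\varepsilon)$, then $\|x-gy\|<\varepsilon$ for some $g\in G$.*

The proof is in Appendix A.2. A direct argument with Chebyshev polynomials gives only the order $\varepsilon^{-1}\log n$ (Lemma 11). Macaulay's theorem supplies the further factor $\log(1/\varepsilon)$, and the next section shows that nothing more can be gained.

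## 4. Symmetry detection in Dihedral MRA

### 4.1 Fourier supports without short relations

For distinct positive integers $\mathbf a=(a_1,\dots,a_k)$ below $d/2$ and phases $\theta\in\mathbb R^k$, define the unit vector
$$x_\theta[t]\triangleq\sqrt{\frac2{dk}}\sum_{j=1}^k\cos\Big(\frac{2\pi a_jt}{d}+\theta_j\Big).\tag{2}$$
The signal $x_0$ is symmetric. A *relation* is a vector $\mathbf c\in\mathbb Z^k$ with $\mathbf c\cdot\mathbf a=0$, and its *length* is $\|\mathbf c\|_1$. The connection between relations and invariants is standard [3, 4, 19].

**Lemma 3.** *We have*
$$\operatorname{asym}(x_\theta)^2=\min_{u\in\mathbb Z}\frac1k\sum_{j=1}^k\sin^2\Big(\theta_j+\frac{\pi a_ju}{d}\Big).\tag{3}$$
*If $r\max_ja_j<d$ and $\mathbf c\cdot\theta=0$ for every relation of length at most $r$, then $M_r(x_\theta)=M_r(x_0)$, both for $\mathsf C_d$ and for $\mathsf D_d$.*

We therefore want few enough frequencies to avoid short relations, but enough that the curve $\varphi\mapsto\varphi\mathbf a$ stays far from some point of the torus of phases. The next proposition meets both requirements.

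**Proposition 4 (Frequencies and phases).** *Let $L$ be a large integer and $1/L\le\varepsilon\le1/2$. There are an integer $R$ with $c\,\Phi(L,\varepsilon)\le R<L$, distinct integers $a_1=1,a_2,\dots,a_k$ in $[1,L]$ with no nonzero relation of length at most $R$, and phases $\theta$ such that*
$$\frac1k\sum_{j=1}^k\sin^2(\theta_j+a_j\varphi)\ge\varepsilon^2\qquad\text{for all }\varphi\in\mathbb R.\tag{4}$$

Since (4) holds for all real $\varphi$, these signals are also far from symmetry about axes that lie between the grid points. The two proofs are in Appendices B.1 and B.2.

### 4.2 The sharp moment order

**Theorem 5 (Moment order at distance $\varepsilon$).** *For all large $d$ and all $1/d\le\varepsilon\le1/2$,*
$$c\,\frac{\log d}{\varepsilon\log(1/\varepsilon)}\le R(d,\varepsilon)\le20\,\frac{\log d}{\varepsilon\log(1/\varepsilon)}.$$

The proof is in Appendix B.3. The pairs constructed there also share their cyclic moments. Hence Theorem 2 is sharp, up to a constant, already for cyclic MRA.

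**Remark 1 ($\mathsf D_m$ versus $\mathsf C_m$).** Repeating a signal of length $d/m$ a total of $m$ times, and dividing by $\sqrt m$, is an isometry compatible with the dihedral actions. So Theorem 5 holds on $\mathsf C_m$-invariant signals with $d/m$ in place of $d$. Because $a_1=1$, the repeated examples have exact symmetries $\mathsf C_m$ and $\mathsf D_m$. At $\varepsilon=m/d$ we recover the order $d/m$ of [19] up to a constant.

At a fixed order, the failure is almost as large as it could be. A signal can share its moments with a symmetric one while having almost no positive correlation with any of its mirror images.

**Proposition 6 (Fixed order).** *Fix $h\ge1$. Let $\beta_h(d)$ be the minimum of $\max_u\langle x,s_ux\rangle$ over unit signals $x$ that share $M_{\le2h+1}$ with a symmetric signal. There is a constant $C_h$ such that, for all $d\ge C_h$,*
$$(2d)^{-1/(2h)}\le\beta_h(d)\le C_h\sqrt{\log d}\;d^{-1/(2h)}.$$

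The proof is in Appendix B.4. The case $h=2$ covers all the population constraints tested in [19]. They can all hold for a signal whose correlation with each mirror image is at most $d^{-1/4+o(1)}$.

### 4.3 Minimax sample complexity

**Theorem 7 (Sample complexity).** *Let $d$ be large and $1/d\le\varepsilon\le1/2$. Write $R=R(d,\varepsilon)$ and $N=N(d,\varepsilon,\sigma)$.*

1. *For every $\sigma>0$, $\;N\ge\frac1{18}\,R!\,\sigma^{2R}e^{-3/(2\sigma^2)}$.*
2. *For $\sigma\ge1$, $\;N\le C_{d,\varepsilon}\,\sigma^{2R}$, where $C_{d,\varepsilon}$ does not depend on $\sigma$.*
3. *For every $\sigma>0$, $\;\log N\le C\,\frac{\log d}{\varepsilon}\log\big(2+\frac{\sigma^2\log d}{\varepsilon}\big)$.*

*Consequently, whenever $\sigma^2\log d\ge C$,*
$$\log N\asymp\log d\cdot\log(\sigma^2\log d),\tag{5}$$
*with implied constants depending only on $\varepsilon$.*

The proof is in Appendix B.5. Parts 1 and 2 follow the usual passage between moments and samples [2, 3, 19], with the dependence on $R$ made explicit in part 1. They show that the exponent of $\sigma$ at high noise is $\Theta(\Phi(d,\varepsilon))$. At $\sigma=1$, (5) gives $N=d^{\Theta(\log\log d)}$. For fixed $\varepsilon$, part 3 and (5) show that $N$ is polynomial in $d$ exactly when $\sigma^2\log d$ is bounded.

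**Remark 2 (Generic signals).** For fixed $N$ and $\sigma$, the law of the data is continuous in the signal. Thus the bound of part 1 persists, at any smaller distance, if all Fourier coefficients are required to be nonzero. Nonvanishing conditions lower the moment order to three [19], but they do not remove this obstruction.

## 5. Limits of symmetry detection in cryo-EM

Sharon and Xu propose extending their approach to the point groups of molecules. We examine the two new ingredients, the rotation group and the projection, in turn.

Let $\mathcal V_L$ be the span of the real spherical harmonics of degree at most $L$, with the $L^2$ norm of the uniform probability measure on $S^2$. This space models one shell of the Fourier transform of a volume. We take $G=\mathsf{SO}(3)$ and call $f\in\mathcal V_L$ symmetric if a nontrivial rotation fixes it.

### 5.1 3-D symmetries without projection

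**Theorem 8 (Functions on the sphere).** *Let $L$ be large and $1/L\le\varepsilon\le1/6$. The moment order on $\mathcal V_L$ lies between $c\,\Phi(L,\varepsilon)$ and $C\,\Phi(L,\varepsilon)$. In model (1), the sample complexity satisfies*
$$\log N\le C\,\frac{\log L}{\varepsilon}\log\Big(2+\frac{\sigma^2\log L}{\varepsilon}\Big).$$

The proof is in Appendix C.1. The lower bound on the order also applies to images with uniformly distributed orientations, since their moments are linear functions of the $M_r$.

### 5.2 Central slices

By the Fourier slice theorem, an image records a shell along a great circle. We therefore observe
$$Y_j=(g_jf)|_{\mathrm{equator}}+\sigma\xi_j.\tag{6}$$
Here $g_j$ is Haar distributed, and $\xi_j$ is standard Gaussian in the space of trigonometric polynomials of degree at most $L$ with the normalized $L^2$ norm.

**Theorem 9 (Exponentially many images).** *For all large $L$ there are unit functions $f_0,f_1\in\mathcal V_L$ such that $f_0$ has a twofold axis, $\operatorname{asym}(f_1)\ge1/20$, and the laws of one image (6) under $f_0$ and $f_1$ differ by at most $e^{-cL}/\sigma$ in total variation. Any test between them with both errors at most $1/3$ needs at least $\sigma e^{cL}/3$ images.*

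The proof is in Appendix C.2. At $\sigma^2=1/\log L$, Theorem 8 solves the unprojected problem with polynomially many observations, so the exponential cost is caused by the projection.

Both functions are sums of five narrow bumps, placed so that a great circle meets at most two of them. The images then reveal essentially only the pairwise angles between the bumps. We make these angles agree using homometric sets [13], namely the pair 5-Z12, 5-Z36 in Forte's list [10]. Examples built from a few bumps are familiar in geometric tomography [18]. The construction also complements [1], where images are shown to determine the invariant moments through order two.

### 5.3 Concluding remarks

The moment order is now known up to absolute constants in both parameters. Three questions remain. At moderate noise, the bounds on $\log N$ in Theorem 7 differ by a factor of order $\log(1/\varepsilon)$. Our tests search over a net and are not computationally efficient. Finally, Theorem 9 shows that polynomial sample bounds for cryo-EM need quantitative assumptions on the molecule beyond its distance from symmetry, and we do not know the weakest ones.

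## Appendix A. Proofs for Section 3

### A.1 Proof of Proposition 1

We use Macaulay's theorem in the following form [9, Theorem 3.7]. Let $\bigoplus_{j\ge0}A_j$ be a commutative graded algebra over the field $A_0$, generated by finitely many elements of $A_1$. If $j\ge1$ and $\dim A_j=\binom{j+\kappa}{j}$ for a real $\kappa\ge0$, then $\dim A_{j-1}\ge\binom{j-1+\kappa}{j-1}$.

*Step 1 (growth).* Let $V_j\subset L^2(\mu)$ be the space of polynomials of degree at most $j$, with $V_{-1}=0$, and write $H=H_\mu$. Define $\kappa\in[0,k]$ by $H(h)=\binom{h+\kappa}{h}$. With a formal variable $T$, the algebra $\bigoplus_jV_jT^j$ is generated in degree one. Since $\binom{j+\kappa}{j}$ is nondecreasing in $\kappa$, repeated use of Macaulay's theorem gives
$$H(j)\ge\binom{j+\kappa}{j},\qquad0\le j\le h.\tag{7}$$

*Step 2 (a polynomial kernel).* Let $\Pi_j$ be the orthogonal projection onto $V_j\ominus V_{j-1}$, and put
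$$K\triangleq\sum_{j=0}^h(h+1-j)\Pi_j.$$
Choosing polynomial representatives of an orthonormal basis gives $K$ an integral kernel $K(z,z')$ of degree at most $h$ in each variable. By summation by parts and (7),
$$\|K\|_{\mathrm{HS}}^2=\sum_{j=0}^h\big(2(h-j)+1\big)H(j)\ge2\sum_{j=0}^h(h-j)\binom{j+\kappa}{j}=2\binom{h+\kappa+1}{h-1}.$$
The last equality compares coefficients of $t^{h-1}$ in $(1-t)^{-2}(1-t)^{-\kappa-1}=(1-t)^{-\kappa-3}$. Therefore
$$\|K\|_{\mathrm{HS}}^2\ge2H(h)\,\frac{h(h+\kappa+1)}{(\kappa+1)(\kappa+2)}\ge\frac{2H(h)}{\delta^2},\qquad\delta\triangleq\frac{k+2}{h}.\tag{8}$$

*Step 3 (localization).* Let $Z_i$ be multiplication by the $i$th coordinate. It is self-adjoint and maps $V_j$ into $V_{j+1}$, so $Z_i\Pi_j=(\Pi_{j-1}+\Pi_j+\Pi_{j+1})Z_i\Pi_j$, where $\Pi_{-1}=0$. It follows that
$$Z_iK-KZ_i=\sum_{j=0}^h\big(\Pi_{j+1}Z_i\Pi_j-\Pi_jZ_i\Pi_{j+1}\big).$$
The left side has kernel $(z_i-z_i')K(z,z')$. The blocks on the right are orthogonal in the Hilbert–Schmidt inner product. Since $\sum_iZ_i^2=I$, we obtain from (8)
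$$\iint K^2\,\|z-z'\|^2\,d\mu\,d\mu\le2\sum_{j=0}^h\sum_i\|Z_i\Pi_j\|_{\mathrm{HS}}^2=2H(h)\le\delta^2\iint K^2\,d\mu\,d\mu.$$

*Step 4 (change of measure).* On the sphere, $\|z-z'\|^2=2-2\langle z,z'\rangle$. Both integrands thus have degree at most $2h+1$ in $z'$, and replacing $d\mu(z')$ by $d\nu(z')$ changes neither integral. So $\|z-z'\|^2$ has average at most $\delta^2$ under the nonzero measure $K(z,z')^2\,d\mu(z)\,d\nu(z')$. This measure is carried by $\operatorname{supp}\mu\times\operatorname{supp}\nu$, and the claim follows. ∎

### A.2 Proof of Theorem 2

Put $\lambda=\log n/\log(1/\varepsilon)\ge1$, $k=\lceil\lambda\rceil$ and $h=\lfloor(k+2)/\varepsilon\rfloor+1$. Let $\mu,\nu$ be the uniform measures on the two orbits. Then
$$H_\mu(h)\le n\le\varepsilon^{-k}\le(h/k)^k\le\binom{h+k}{k},\qquad2h+1\le\frac{2\lambda+7.5}{\varepsilon}\le10\Phi(n,\varepsilon).$$
By Proposition 1, the orbits are at distance at most $(k+2)/h<\varepsilon$. ∎

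## Appendix B. Proofs for Section 4

### B.1 Proof of Lemma 3

The shift $\tau_u$ replaces $\theta$ by $\theta-2\pi u\mathbf a/d$, and the reflection $s_u$ replaces it by $-\theta-2\pi u\mathbf a/d$. By orthogonality of the frequencies,
$$\langle x_\theta,s_ux_\theta\rangle=\frac1k\sum_j\cos\Big(2\theta_j+\frac{2\pi a_ju}{d}\Big),\tag{9}$$
which gives (3).

Each entry of $x_\theta^{\otimes r}$ is a linear combination of the functions $e^{i\mathbf c\cdot\theta}$ with $\|\mathbf c\|_1\le r$. Averaging over shifts keeps only the terms with $\mathbf c\cdot\mathbf a\equiv0\pmod d$. As $|\mathbf c\cdot\mathbf a|<d$, these vectors are relations. Each remaining term therefore takes the same value at $\theta$, $-\theta$ and $0$. This proves the claim for both groups. ∎

### B.2 Proof of Proposition 4

*Step 1 (frequencies).* Fix integers $m\ge1$ and $R\ge2$. Let $B$ be the number of vectors $\mathbf c\in\mathbb Z^m$ with $\|\mathbf c\|_1\le R$. Counting absolute values and then signs gives $B\le2^{\min(m,R)}\binom{m+R}{m}$. Since $4e<11$,
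$$B\le(11R/m)^m\ \text{ if }R\ge m,\qquad B\le(11m/R)^R\ \text{ if }m\ge R.\tag{10}$$

Take a prime $p$ with $B<p\le2B$, so that $p>R$. Choose $a_1,\dots,a_m$ independently and uniformly modulo $p$. Each nonzero $\mathbf c$ counted by $B$ satisfies $\sum_jc_ja_j\equiv0$ with probability $1/p$. Hence some choice avoids all these congruences. Multiply it by $a_1^{-1}$, take representatives in $[1,p-1]$, and append $a_k=p$, where $k=m+1$.

A relation of length at most $R$ has $c_1=\dots=c_m=0$ by reduction modulo $p$, and so it is zero. In particular, the frequencies are distinct.

Now choose the phases independently and uniformly. Let $\Delta(\varphi)^2$ denote the left side of (4), with $\Delta\ge0$. Both $\Delta$ and $\Delta^2$ are $\pi$-periodic and $p$-Lipschitz. It remains to choose $m$ and $R$ so that $p\le L$ and (4) holds with positive probability.

*Step 2 ($\varepsilon\le1/4400$).* Take
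$$m=\Big\lfloor\frac{\log L}{\log(1/\varepsilon)}\Big\rfloor\ge1,\qquad R=\Big\lfloor\frac{m}{2200\,\varepsilon}\Big\rfloor\ge2m.$$
Then $R\ge\Phi(L,\varepsilon)/8800$, and (10) gives $p\le2(200\varepsilon)^{-m}\le L$.

For a uniform phase $\vartheta$ and $\lambda>0$, the inequality $|\sin t|\ge2|t|/\pi$ on $[-\pi/2,\pi/2]$ gives $\mathbb E\,e^{-\lambda\sin^2\vartheta}\le\lambda^{-1/2}$. Markov's inequality with $\lambda=1/(8\varepsilon^2)$ yields, for each fixed $\varphi$,
$$\mathbb P\big(\Delta(\varphi)\le2\varepsilon\big)\le(\sqrt{8e}\,\varepsilon)^k\le(5\varepsilon)^{m+1}.$$
Take a grid of spacing at most $2\varepsilon/p$ in $\mathbb R/\pi\mathbb Z$, with at most $2p/\varepsilon$ points. The probability that $\Delta\le2\varepsilon$ somewhere on the grid is at most
$$10p\,(5\varepsilon)^m\le20\cdot40^{-m}<1.$$
Outside this event, $\Delta>\varepsilon$ everywhere.

*Step 3 ($\varepsilon>1/4400$).* Here $\Phi(L,\varepsilon)\le C\log L$. Take $R=\lfloor(\log L)/10\rfloor\ge2$ and $m=1000R$. By (10), $p\le2\cdot11000^R\le e^{10R}\le L$.

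For fixed $\varphi$, the variable $\Delta(\varphi)^2$ is an average of $k$ independent variables in $[0,1]$ with mean $1/2$. Hoeffding's inequality gives
$$\mathbb P\big(\Delta(\varphi)^2\le3/8\big)\le e^{-k/32}\le e^{-31R}.$$
Take a grid of spacing at most $1/(4p)$, with at most $14p$ points. Since $14e^{-21R}<1$, some choice of phases has $\Delta^2>3/8$ on the grid. Then $\Delta^2>1/4\ge\varepsilon^2$ everywhere. ∎

### B.3 Proof of Theorem 5

If $x\in\mathcal X_\varepsilon$ and $y\in\mathcal X_0$, then $\|x-gy\|\ge\varepsilon$ for all $g$. Theorem 2 gives $R(d,\varepsilon)\le10\Phi(2d,\varepsilon)\le20\Phi(d,\varepsilon)$. For the lower bound, put $L=\lfloor\sqrt d\rfloor$.

*Case 1: $\varepsilon\ge1/L$.* Take $R$, $\mathbf a$ and $\theta$ from Proposition 4. Since $R\max_ja_j<L^2\le d$, Lemma 3 shows that $x_\theta\in\mathcal X_\varepsilon$ and $M_{\le R}(x_\theta)=M_{\le R}(x_0)$. It remains to note that $\Phi(L,\varepsilon)\ge\Phi(d,\varepsilon)/3$ for large $d$.

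*Case 2: $1/(3\sqrt d)\le\varepsilon<1/L$.* Use the pair constructed for the distance $1/L$. In this range, $\Phi(d,\varepsilon)\le C\,\Phi(d,1/L)$.

*Case 3: $1/d\le\varepsilon<1/(3\sqrt d)$.* Let $J=\lceil2\varepsilon d\rceil$, so that $2\le J\le3\varepsilon d\le\sqrt d$. Take $\mathbf a=(1,J)$ and $\theta=\pi\mathbf a/(2d)$.

Given $u$, let $w\ge1/(2d)$ be the distance from $(u+\frac12)/d$ to $\mathbb Z$. The two sines in (3) have absolute values $\sin\pi w$ and $|\sin\pi Jw|$. If $w\le1/(2J)$, the second is at least $2Jw\ge J/d$. Otherwise the first is at least $1/J\ge J/d$. Thus $\operatorname{asym}(x_\theta)\ge J/(\sqrt2d)\ge\varepsilon$.

Every relation is orthogonal to $\theta$. By Lemma 3, $x_\theta$ and $x_0$ share all moments of order below $d/J$. Hence
$$R(d,\varepsilon)\ge\frac dJ\ge\frac1{3\varepsilon}\ge\frac{\Phi(d,\varepsilon)}6.\qquad∎$$

### B.4 Proof of Proposition 6

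*Lower bound.* Suppose $x$ shares $M_{\le2h+1}$ with a symmetric signal $y$. With $u$ uniform in $\mathbb Z_d$,
$$\|M_r(x)\|^2=\tfrac12\,\mathbb E\langle x,\tau_ux\rangle^r+\tfrac12\,\mathbb E\langle x,s_ux\rangle^r.$$
For $y$ the two averages coincide, because its mirror images are its shifts. Also $\langle x,\tau_ux\rangle=\langle y,\tau_uy\rangle$ for each $u$, since this is an invariant quadratic polynomial. So $T=\langle x,s_ux\rangle$ satisfies
$$\mathbb E\,T^r=\mathbb E\langle x,\tau_ux\rangle^r=\big\|\mathbb E(\tau_ux)^{\otimes r}\big\|^2\ge0,\qquad r\le2h+1.$$
The term $u=0$ gives $\mathbb E\,T^{2h}\ge1/d$. Let $\beta=\max T\ge0$. From $\mathbb E\,T^{2h+1}\ge0$ we get $\mathbb E|T|^{2h+1}\le2\beta^{2h+1}$. Hölder's inequality now gives $1/d\le2\beta^{2h}$.

*Upper bound.* By the Bose–Chowla theorem [5], for each prime $q$ there are integers $b_1,\dots,b_q\in[1,q^h]$ whose $h$-element multisets have distinct sums. (For $h=1$ this is trivial.) Put $a_j=(2h+2)q^h+b_j$.

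A relation of length at most $2h+1$ has $|\sum_jc_jb_j|<(2h+2)q^h$, and so $\sum_jc_j=0$. Its positive and negative parts are then multisets of the same size, at most $h$, with equal sums. Padding both with copies of $b_1$ shows that the relation is zero.

By Bertrand's postulate we can choose $q\ge d^{1/h}/C_h$ with $(2h+1)(2h+3)q^h<d$. By Lemma 3, every $x_\theta$ then shares $M_{\le2h+1}$ with $x_0$. For uniform phases, Hoeffding's inequality shows that (9) exceeds $2\sqrt{(\log d)/q}$ with probability at most $d^{-2}$. A union bound over $u$ completes the proof. ∎

### B.5 Proof of Theorem 7

We first prove two lemmas in the general setting of Section 2. Write $F_r(x,z)\triangleq\mathbb E_g\langle z,gx\rangle^r=\langle M_r(x),z^{\otimes r}\rangle$.

**Lemma 10.** *Let $0<\gamma\le1$. Suppose that for all $x\in\mathcal X_\varepsilon$ and $y\in\mathcal X_0$ there are $r\le K$ and a unit vector $z$ with $|F_r(x,z)-F_r(y,z)|\ge\gamma$. Then the sample complexity is at most*
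$$C\gamma^{-2}(1+K\sigma^2)^K\,D\log(9K/\gamma).$$

*Proof.* Applying an independent Haar element to each observation makes $\rho$ the Haar measure. The monic Hermite polynomials satisfy
$$\sigma^r\mathrm{He}_r(t/\sigma+\xi)=\sum_j\binom rjt^{r-j}\sigma^j\mathrm{He}_j(\xi).$$
So for a unit vector $z$, the statistic $\sigma^r\mathrm{He}_r(\langle z,Y\rangle/\sigma)$ has mean $F_r(x,z)$. Its second moment is at most $\sum_j\binom rj^2j!\,\sigma^{2j}\le(1+K\sigma^2)^K$.

Take a $\gamma/(4K)$-net of the sphere with at most $(9K/\gamma)^D$ points. The difference $F_r(x,\cdot)-F_r(y,\cdot)$ is $2K$-Lipschitz, so the gap on the net is at least $\gamma/2$. With the stated sample size, medians of block means estimate $F_r(x,z)$ to within $\gamma/5$, simultaneously for all $r\le K$ and all net points, with probability at least $2/3$.

Accept symmetry when the vector of estimates is at sup-distance at most $\gamma/5$ from the set of values attained on $\mathcal X_0$. As $2\gamma/5<\gamma/2$, the test is correct on this event. ∎

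**Lemma 11.** *Let $\varepsilon\le1/2$ and $n\ge2$. Suppose that for every unit vector $x$, the set $\{g:\|x-gx\|\le\varepsilon/2\}$ has Haar measure at least $1/n$. Then the hypothesis of Lemma 10 holds with $K=2h$ and $\gamma=9^{-h}$, where $h=\lceil2\varepsilon^{-1}\log(8n)\rceil$.*

*Proof.* Let $b=1-\varepsilon^2/2$. The map $\ell(t)=(2t+1-b)/(1+b)$ sends $[-1,b]$ onto $[-1,1]$. Put $Q=(T_h\circ\ell)^2$, where $T_h$ is the Chebyshev polynomial. For $x\in\mathcal X_\varepsilon$ and $y\in\mathcal X_0$ we have $\langle x,gy\rangle\le b$, and so $\mathbb E_gQ(\langle x,gy\rangle)\le1$.

If $\|x-gx\|\le\varepsilon/2$, then $\ell(\langle x,gx\rangle)\ge1+\varepsilon^2/8$. The bound $T_h(v)\ge\frac12(v+\sqrt{v^2-1})^h$ for $v\ge1$ gives
$$Q(\langle x,gx\rangle)\ge\tfrac14(1+\varepsilon/2)^{2h}\ge2n.$$
Since $Q\ge0$, we get $\mathbb E_gQ(\langle x,gx\rangle)\ge2$.

The coefficients of $\ell$ have absolute sum at most $8/7$. By the recurrence $T_{j+1}(v)=2vT_j(v)-T_{j-1}(v)$, those of $T_h\circ\ell$ have absolute sum at most $3^h$, and those of $Q$ at most $9^h$. Therefore $|F_r(x,x)-F_r(y,x)|\ge9^{-h}$ for some $1\le r\le2h$. ∎

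We now prove the theorem.

*Part 1.* We follow the divergence computation of [3, 19]. By Theorem 5, $R\ge2$. Choose $x\in\mathcal X_\varepsilon$ and $y\in\mathcal X_0$ whose moments agree below order $R$, and let $\rho$ be uniform.

Subtract their common first moment, which is their orthogonal projection onto the constants. The resulting vectors $x',y'$ have norm at most one and first moment zero, and their moments still agree below order $R$. Let $p_{x'},p_{y'}$ be the densities of one observation, and let $\phi$ be the noise density. Jensen's inequality gives $p_{y'}\ge e^{-1/(2\sigma^2)}\phi$. Gaussian integration gives $\int p_vp_w/\phi=\mathbb E_g\,e^{\langle v,gw\rangle/\sigma^2}$. Expanding the exponential,
$$\int\frac{(p_{x'}-p_{y'})^2}{\phi}=\sum_{r\ge R}\frac{\|M_r(x')-M_r(y')\|^2}{r!\,\sigma^{2r}}\le\frac{4e^{1/\sigma^2}}{R!\,\sigma^{2R}}.$$
Hence $\mathrm{KL}(p_{x'}\|p_{y'})\le\chi^2(p_{x'}\|p_{y'})\le4e^{3/(2\sigma^2)}/(R!\,\sigma^{2R})$.

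A successful test requires total variation distance at least $1/3$ between the product laws. By Pinsker's inequality, $N\cdot\mathrm{KL}\ge2/9$, which is the claim.

*Part 2.* The function $\max_{r\le R}\max_{\|z\|=1}|F_r(x,z)-F_r(y,z)|$ is continuous and positive on the compact set $\mathcal X_\varepsilon\times\mathcal X_0$. Apply Lemma 10 with $K=R$.

*Part 3.* Apply Lemmas 10 and 11 with $n=2d$ and $D=d$.

Finally, Theorem 5 gives $R\ge c\log d$. If $\sigma^2\log d$ exceeds a suitable absolute constant, then $R\sigma^2\ge\max\{e^3,(\sigma^2\log d)^{1/2}\}$. Part 1 and $R!\ge(R/e)^R$ give
$$\log N\ge\tfrac R2\log(R\sigma^2)-\log18.$$
This is the lower bound in (5), and part 3 is the upper bound. ∎

## Appendix C. Proofs for Section 5

Let $\Omega$ be the compact set of rotations whose angle lies in $[2\pi/3,\pi]$. Every nontrivial rotation has a power in $\Omega$. If $g$ fixes $f'$, then $\|f-gf\|\le2\|f-f'\|$. Therefore
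$$\operatorname{asym}(f)\ge\tfrac12\min_{g\in\Omega}\|f-gf\|.\tag{11}$$

### C.1 Proof of Theorem 8

*Step 1 (upper bound on the order).* Let $\mu$ be the Haar measure on the orbit of a unit function $f$. As a function of $g$, a polynomial of degree at most $h$ in $gf$ is a combination of matrix coefficients of the irreducible representations of dimensions $2l+1$ with $l\le hL$. Thus
$$H_\mu(h)\le\sum_{l\le hL}(2l+1)^2\le(3hL)^3.$$
Take $k=\lceil50\log L/\log(1/\varepsilon)\rceil\ge50$ and $h=\lfloor(k+2)/\varepsilon\rfloor+1\le2kL$. Then
$$H_\mu(h)\le216k^3\cdot L^6\le2^{k/2}\cdot\varepsilon^{-k/2}\le\varepsilon^{-k}\le\binom{h+k}{k}.$$
By Proposition 1, the order $2h+1\le C\,\Phi(L,\varepsilon)$ suffices.

*Step 2 (construction).* Take $R$, $\mathbf a$ and $\theta$ from Proposition 4, with $3\varepsilon$ in place of $\varepsilon$. Then $R\ge c\,\Phi(L,\varepsilon)$. From now on $k$ is the number of frequencies. Let $S_a$ be the positive multiple of $(\omega_1+i\omega_2)^a$ with unit norm on $S^2$. This is a spherical harmonic of degree $a$. With weights $w_1=\frac12+\frac1{2k}$ and $w_j=\frac1{2k}$ for $j>1$, define the unit function
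$$f_\theta\triangleq\sum_{j=1}^k\sqrt{2w_j}\,\operatorname{Re}\big(e^{i\theta_j}S_{a_j}\big).$$
The half-turn about the first axis fixes $f_0$.

Rotations about the third axis add real multiples of $\mathbf a$ to $\theta$. As in Lemma 3, the average of $f_\theta^{\otimes r}$ over these rotations does not depend on $\theta$ when $r\le R$. Averaging further over $\mathsf{SO}(3)$ gives $M_{\le R}(f_\theta)=M_{\le R}(f_0)$.

*Step 3 (distance from symmetry).* Write $g\in\Omega$ as a product of rotations by $\alpha,\beta,\gamma$ about the third, first and third axes. Put $p=\cos^2(\beta/2)$ and $q=1-p$. The corner entries of the Wigner matrices [6] are
$$\langle gS_a,S_a\rangle=p^ae^{-ia(\alpha+\gamma)},\qquad\langle gS_a,\overline{S_a}\rangle=q^ae^{ia(\alpha-\gamma)}.$$
It follows that
$$1-\langle gf_\theta,f_\theta\rangle=\sum_jw_j\Big[1-p^{a_j}\cos\big(a_j(\alpha+\gamma)\big)-q^{a_j}\cos B_j\Big],\qquad B_j\triangleq2\theta_j+a_j(\alpha-\gamma).\tag{12}$$
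Every bracket is nonnegative, since $p^a+q^a\le1$.

Suppose $p\ge1/2$. The angle $\psi$ of $g$ satisfies $p\cos^2\frac{\alpha+\gamma}2=\cos^2\frac\psi2\le\frac14$, so $\cos(\alpha+\gamma)\le0$. As $a_1=1$, the first bracket is at least $1-q\ge1/2$. So (12) is at least $1/4$.

Suppose $p<1/2$. With $a=a_j$, the $j$th bracket is at least
$$(1-p^a-q^a)+q^a(1-\cos B_j)\ge\frac{1-p^a}{2}\,(1-\cos B_j)\ge\frac12\sin^2\frac{B_j}2.$$
By (4) and $w_j\ge1/(2k)$, the sum (12) is at least $(3\varepsilon)^2/4$.

In both cases $\|f_\theta-gf_\theta\|\ge3\varepsilon/\sqrt2\ge2\varepsilon$. By (11), $f_\theta\in\mathcal X_\varepsilon$, which proves the lower bound on the order.

*Step 4 (sample complexity).* A rotation by the angle $\psi$ has eigenvalues $e^{im\psi}$ on $\mathcal V_L$, with $|m|\le L$. It therefore moves a unit function by at most $L\psi$. The rotations with $\psi\le\varepsilon/(2L)$ have Haar measure at least $c(\varepsilon/L)^3\ge cL^{-6}$. Apply Lemmas 10 and 11 with $n=CL^6$ and $D=(L+1)^2$. ∎

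### C.2 Proof of Theorem 9

*Step 1 (construction).* Replacing $L$ by $L-1$ if necessary, assume that $L$ is even. For $t\in\mathbb Z_{12}$, put
$$u_t\triangleq\tfrac1{\sqrt2}\Big(\cos\frac{\pi t}6,\ \sin\frac{\pi t}6,\ 1\Big),\qquad b_t(\omega)\triangleq\sqrt{2L+1}\,\langle u_t,\omega\rangle^L.$$
Each $b_t$ is even, nonnegative and of unit norm. Any three of the $u_t$ are linearly independent, since they lie on a circle whose plane misses the origin.

Consider
$$A=\{0,1,3,5,6\},\qquad B=\{0,1,2,4,7\}.$$
In both sets, the circular distances $1,2,3,4,5,6$ occur among the pairs $2,2,2,1,2,1$ times, respectively. The product $\langle u_t,u_{t'}\rangle$ depends only on this distance. Hence $f_A=\sum_{t\in A}b_t$ and $f_B=\sum_{t\in B}b_t$ have the same norm, which lies in $[\sqrt5,5]$. Let $f_0$ and $f_1$ be their normalizations.

The set $A$ is preserved by $t\mapsto6-t$, so $f_A$ is invariant under $\omega_1\mapsto-\omega_1$. Being even, it is also invariant under the half-turn about the first axis.

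*Step 2 (distance from symmetry).* We claim that only the identity rotation permutes the five lines $\mathbb Ru_t$, $t\in B$. No three of them are coplanar, so they lie on a unique quadric cone, namely $\omega_3^2=\omega_1^2+\omega_2^2$. A rotation $g$ that permutes them preserves this cone. Then one of $\pm g$ acts as an isometry of the circle through the $u_t$ and preserves $B$. The cyclic gap sequence $(1,1,2,3,5)$ of $B$ has no nontrivial symmetry. Thus $\pm g=I$, and so $g=I$.

By compactness there is an absolute $\eta>0$ with the following property. For each $g\in\Omega$, some line $\mathbb Rgu_t$ with $t\in B$ makes an angle of at least $\eta$ with all five lines. If two lines make an angle of at least $\eta$, every point of the sphere makes an angle of at least $\eta/2$ with one of them. So $\langle gb_t,b_{t'}\rangle\le(2L+1)\cos^L(\eta/2)$ for all $t'\in B$, and for large $L$,
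$$\|gf_B-f_B\|\ge\langle gf_B-f_B,\,gb_t\rangle\ge1-5(2L+1)\cos^L(\eta/2)\ge\tfrac12.$$
By (11), $\operatorname{asym}(f_1)\ge1/20$.

*Step 3 (truncated images).* By linear independence there is an absolute $\zeta\in(0,1)$ such that, for every unit vector $v$, at most two indices satisfy $|\langle u_t,v\rangle|<\zeta$. Let $J_t(g)$ be the restriction of $gb_t$ to the equator if the third coordinate of $gu_t$ has absolute value below $\zeta$. Let $J_t(g)=0$ otherwise.

For each $g$, at most two of the $J_t(g)$ are nonzero. So for $S\in\{A,B\}$ and every bounded measurable function $\Psi$ on images,
$$\Psi\Big(\sum_{t\in S}J_t\Big)=\Psi(0)+\sum_{t\in S}\big[\Psi(J_t)-\Psi(0)\big]+\sum_{\{t,t'\}\subset S}\big[\Psi(J_t+J_{t'})-\Psi(J_t)-\Psi(J_{t'})+\Psi(0)\big].$$
Each $J_t(g)$ is the same function of $gu_t$. Under Haar measure, $gu_t$ is uniform on the sphere, and the law of $(gu_t,gu_{t'})$ depends only on $\langle u_t,u_{t'}\rangle$. Taking expectations and using Step 1, we see that $\sum_{t\in A}J_t$ and $\sum_{t\in B}J_t$ have exactly the same law.

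*Step 4 (removing the truncation).* For every $g$, the slice of $gf_S$ differs from $\sum_{t\in S}J_t(g)$ in norm by at most
$$5\sqrt{2L+1}\,(1-\zeta^2)^{L/2}.$$
Dividing by the common norm of $f_A$ and $f_B$ only reduces this error. Shifting the mean of a Gaussian with covariance $\sigma^2I$ by $v$ changes its law by at most $\|v\|/(2\sigma)$ in total variation. Applying this to both sets, the laws of one noisy image differ by at most $e^{-cL}/\sigma$ for large $L$.

The laws of $N$ images therefore differ by at most $Ne^{-cL}/\sigma$. A test with both errors at most $1/3$ requires this to be at least $1/3$. ∎
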